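# Stochastic monotonicity of locally stable point processes in every window, with the exact threshold for hard spheres

Claude

*Autonomous unpublished manuscript*

**Abstract**

A locally stable point process is a thinning of a Poisson process. We ask when it is a thinning of another interacting process, and in particular of itself at a higher activity. We prove that a finite locally stable model is stochastically increasing in the activity, in all windows and under all boundary conditions, if and only if its intensity functions are increasing. No attractiveness is assumed. In the range of activities where this holds, intensities also decide which other locally stable models are thinnings of it in the same hereditary sense. For hard-core models we find this range exactly. In every dimension, hard spheres are stochastically increasing in all bounded windows precisely up to the activity at which the process confined to one exclusion ball has one point on average. Finally, for repulsive models satisfying a Dobrushin-type condition, we give a perfect simulation algorithm whose output evolves by births alone and yields nested samples at all activities up to a given one.

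Keywords: HARD SPHERES; LOCAL STABILITY; PAPANGELOU CONDITIONAL INTENSITY; PERFECT SIMULATION; SPATIAL BIRTH PROCESS; STOCHASTIC DOMINATION; STRAUSS PROCESS; THINNING.

AMS Subject Classification: 60G55, 60E15, 60K35, 82B21

## 1 Introduction

The activity of a Gibbs point process rewards each point of a pattern. One might therefore expect to pass from a sample at one activity to a sample at a higher activity just by adding points. If so, every increasing event becomes more likely as the activity grows, and a single nested simulation serves a whole interval of parameters.

The standard tool for such comparisons is the theorem of Holley [11], in the point process form due to Preston [19] and Georgii and Küneth [7]. A process with conditional intensity $\ell_1$ is a thinning of one with conditional intensity $\ell_2$ provided that

$$\ell_1(x,\xi)\ \le\ \ell_2(y,\xi)\qquad\text{whenever } x\subseteq y. \tag{1.1}$$

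This gives monotonicity in the activity for attractive models. It also places every locally stable process inside a Poisson process. Kendall and Møller [14] build dominated coupling from the past on that comparison, and their Remark 4.4 identifies the perfect sample as a dependent thinning. An explicit thinning for hard spheres is given in [10].

However, Eq. (1.1) cannot compare two Strauss processes, or two hard sphere processes, since adding points to $y$ drives its right side to zero. The sandwiching processes of [14] avoid this obstruction for the purposes of simulation, but do not decide whether the distributions are ordered. Orderings are known for determinantal and strongly Rayleigh measures [2, 9, 16], which have special algebraic structure, while hard-core models can behave non-monotonically [3]. There has been much recent progress on uniqueness and mixing for repulsive Gibbs processes [8, 15, 17], but we know of no earlier theorem making hard spheres or the Strauss process stochastically increasing on an interval of activities independent of the window.

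Here we replace Eq. (1.1) by necessary and sufficient conditions. All the results concern finite locally stable models.

- A model is stochastically increasing on $[0,z]$, in every window and under every boundary condition, if and only if, at activity $z$ and in each of these settings, conditioning on a point displaces at most one other point on average (Theorem 3.1). Thus each model has a *monotonicity threshold* $z_*\in[0,\infty]$, determined by first moments.
- At or below $z_*$, another model with no additional allowed patterns is a thinning of the given one, in every window and under every boundary condition, if and only if the corresponding intensities are ordered (Theorem 3.3). The restriction on the activity cannot be dropped (Example 3.4).
- For repulsive pair interactions there is a local lower bound for $z_*$, which is exact for every hard-core interaction (Theorem 4.1). For hard spheres, $z_*$ is the positive root of an explicit polynomial. For rods of unit length it is $\sqrt2$.
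- If a repulsive model satisfies $zC<1$, where $C$ bounds the total influence of one point on the conditional intensity, then a pure birth process delivers perfect samples at all activities in $[0,z]$ (Theorem 5.1).

Notation and two lemmas occupy §2. The general criteria are proved in §3 and applied to pair interactions in §4. The algorithm is in §5, and §6 treats the Strauss process and the limits of the results.

## 2 Point processes, windows and thinning

Let $S$ be a standard Borel space with a finite, nonzero, diffuse measure $\lambda$. Integrals over $S$ and "almost every" refer to $\lambda$. Let $\Omega$ be the space of finite subsets of $S$. Write $N(x)$ for the cardinality of $x$, and $x\cup\xi$ for $x\cup\{\xi\}$. Define a measure $\sigma$ on $\Omega$ by

$$\int\Phi\,\mathrm d\sigma\ =\ \sum_{k\ge0}\frac1{k!}\int_{S^k}\Phi(\{\xi_1,\dots,\xi_k\})\,\mathrm d\lambda^k .$$

A *model* is a measurable $f:\Omega\to[0,\infty)$, with $f(\emptyset)>0$, which is locally stable:

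$$f(x\cup\xi)\ \le\ Kf(x)\qquad(\xi\notin x) \tag{2.1}$$

for some constant $K>0$. Call $x$ *allowed* if $f(x)>0$. Subsets of allowed patterns are allowed. For allowed $x$ the conditional intensity is $\ell(x,\xi)=f(x\cup\xi)/f(x)$.

A *profile* is a bounded measurable $w:S\to[0,\infty)$, and $|w|=\int w\,\mathrm d\lambda$. For a profile $w$ and an allowed *boundary condition* $x$, let $\mathbf P_{w,x}$ be the probability measure

$$\mathbf P_{w,x}(\mathrm dy)\ \propto\ f(x\cup y)\prod_{\xi\in y}w(\xi)\ \sigma(\mathrm dy). \tag{2.2}$$

A *window* is a measurable $W\subseteq S$, and the profile $z1_W$ gives the process in $W$ at activity $z$.

Let $X$ have distribution $\mathbf P_{w,x}$. Its intensity is $\rho(\xi)=\rho_{w,x}(\xi)=w(\xi)\mathbf E_{w,x}\ell(x\cup X,\xi)$. Eq. (2.2) gives the Georgii–Nguyen–Zessin formula [18]:

$$\begin{aligned}\mathbf E_{w,x}\sum_{\xi\in X}\Phi(X\setminus\xi,\xi)
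&=\int w(\xi)\,\mathbf E_{w,x}\big[\ell(x\cup X,\xi)\Phi(X,\xi)\big]\,\mathrm d\lambda(\xi)\\
&=\int\rho(\xi)\,\mathbf E_{w,x\cup\xi}\Phi(X,\xi)\,\mathrm d\lambda(\xi).\end{aligned} \tag{2.3}$$

In particular $\rho\le Kw$, and the $k^{\rm th}$ factorial moment of $N(X)$ is at most $(K|w|)^k$. Set $m(w,x)=\mathbf E_{w,x}N(X)$.

For measurable $F$ of at most polynomial growth in $N$, put

$$\bar F(w,x)=\mathbf E_{w,x}F(x\cup X),\qquad \partial F(\xi)=\bar F(w,x\cup\xi)-\bar F(w,x),$$

with $\partial F(\xi)=0$ if $x\cup\xi$ is not allowed. For bounded measurable $a$, differentiation and Eq. (2.3) give

$$\frac{\mathrm d}{\mathrm ds}\bar F(we^{sa},x)\Big|_{s=0}
=\operatorname{Cov}_{w,x}\Big(F(x\cup X),\sum_{\xi\in X}a(\xi)\Big)
=\int a\,\rho\,\partial F\,\mathrm d\lambda. \tag{2.4}$$

The central quantity of this paper is $h=\partial N$. When $\xi\notin x$ and $x\cup\xi$ is allowed,

$$h_{w,x}(\xi)\ =\ 1+m(w,x\cup\xi)-m(w,x). \tag{2.5}$$

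Thus $h\ge0$ says that a point at $\xi$ displaces at most one other point on average. Note that $|h|\le1+K|w|$.

Write $\mathbf P\preceq\mathbf Q$ if $\int F\,\mathrm d\mathbf P\le\int F\,\mathrm d\mathbf Q$ for all bounded measurable $F$ which increase under inclusion. By Strassen's theorem [13] this is equivalent to the existence of a coupling in which the first pattern is a subset, or *thinning*, of the second.

We also use independent thinning. Suppose $Y$ retains each $\xi\in X$ independently with probability $p(\xi)$. The joint density of $(Y,X\setminus Y)$ at $(y,y')$, with respect to $\sigma\otimes\sigma$, is proportional to $f(x\cup y\cup y')\prod_y pw\prod_{y'}(1-p)w$. Hence

$$\text{given } Y,\text{ the pattern } X\setminus Y\text{ has distribution }\mathbf P_{(1-p)w,\,x\cup Y}. \tag{2.6}$$

**Lemma 2.1 (From windows to profiles):** *If uniformly bounded profiles $w_n$ converge to $w$ in the weak-star topology of $L^\infty(\lambda)$, then $\bar F(w_n,x)\to\bar F(w,x)$ for every $F$ of polynomial growth. Every profile $w\le z$ is such a limit of profiles $z1_{W_n}$.*

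**Proof:** Product functions span a dense subspace of $L^1(\lambda^k)$, so the $k^{\rm th}$ tensor powers of $w_n$ also converge weak-star. The numerator and denominator defining $\bar F$ therefore converge term by term, and Eq. (2.1) provides a summable bound.

For the second statement, identify $(S,\lambda)$ modulo null sets with an interval carrying Lebesgue measure. Divide it into $2^n$ equal intervals, and choose $W_n$ so that $z1_{W_n}$ and $w$ have the same integral over each. □

For $F:\Omega\to[0,1]$ define

$$G(w,x)\ =\ \operatorname{Cov}_{w,x}\big(F(x\cup X),N(X)\big)\ =\ \int\rho\,\partial F\,\mathrm d\lambda. \tag{2.7}$$

**Lemma 2.2 (Revealing a sparse thinning):** *Let $|w|\le M$, $0\le p\le\delta\le1/2$ and $w'=(1-p)w$. In the following, $O(\delta^2)$ denotes a quantity of modulus at most $A\delta^2$, where $A$ depends only on $K$ and $M$.*

*(i) If $Y$ is an independent $p$-thinning of a sample from $\mathbf P_{w,x}$, then*

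$$G(w,x)=\mathbf E\,G(w',x\cup Y)+\int p\,\rho\,h\,\partial F\,\mathrm d\lambda+O(\delta^2).$$

*(ii) Let $f^\circ$ be a second model satisfying Eq. (2.1), all of whose allowed patterns are allowed for $f$, and let $x$ be allowed for $f^\circ$. If $Y^\circ$ and $\rho^\circ$ are the corresponding thinning and intensity for $f^\circ$, then*

$$\mathbf E\,\bar F(w',x\cup Y^\circ)=\bar F(w,x)+\int p\,(\rho^\circ-\rho)\,\partial F\,\mathrm d\lambda+O(\delta^2),$$

*where $\bar F$ and $\partial F$ still refer to $f$.*

**Proof:** For $\Phi=F$ or $\Phi=N$ put $e_\Phi(y)=\bar\Phi(w',x\cup y)-\bar\Phi(w,x)$. Integrate Eq. (2.4) with $a=\log(1-p)$. This shows that replacing $w$ by $w'$ alters $\bar\Phi$ by at most $2\delta KM(1+KM)$, whatever the boundary condition. Consequently

$$e_\Phi(\emptyset)=O(\delta),\qquad e_\Phi(\{\xi\})=\partial\Phi(\xi)+O(\delta).$$

Also $|e_F|\le1$ and $|e_N(y)|\le N(y)+KM$.

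The intensity of $Y$ is $p\rho$, so $\mathbf P[Y\neq\emptyset]\le\delta KM$. Its second factorial moment is at most $(\delta KM)^2$, so $\mathbf E[N(Y);N(Y)\ge2]=O(\delta^2)$. Thus the distribution of $Y$ on singletons differs from $p\rho\,\mathrm d\lambda$ by a measure of mass $O(\delta^2)$. It follows that

$$\mathbf E[e_F(Y)e_N(Y)]=\int p\rho h\,\partial F\,\mathrm d\lambda+O(\delta^2),$$

$$\mathbf E\,e_F(Y)=e_F(\emptyset)+\int p\rho\,\partial F\,\mathrm d\lambda+O(\delta^2).$$

By Eq. (2.6), $e_F(Y)$ and $e_N(Y)$ are the centred conditional expectations of $F$ and $N$ given $Y$. The first expansion and the law of total covariance now give (i). The second expansion also holds for $Y^\circ$, with $\rho^\circ$ in place of $\rho$. Subtracting, and using $\mathbf E\,e_F(Y)=0$, gives (ii). □

## 3 Stochastic ordering in a general context: one-point criteria

### 3.1 Monotonicity in the activity

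**Theorem 3.1 (The monotonicity criterion):** *For a locally stable model and $z>0$ the following are equivalent.*

*(a) $\mathbf P_{s1_W,x}\preceq\mathbf P_{t1_W,x}$ for all windows $W$, all allowed $x$, and all $0\le s\le t\le z$.*

*(b) For all windows $W$ and allowed $x$, we have $h_{z1_W,x}\ge0$ almost everywhere on $W$.*

*(c) $G(w,x)\ge0$ for all profiles $w\le z$, all allowed $x$, and all increasing measurable $F:\Omega\to[0,1]$.*

**Proof:** By Eq. (2.4), $t\,\frac{\mathrm d}{\mathrm dt}\bar F(t1_W,x)=G(t1_W,x)$, so (c) implies (a). Under (a) the mean of $N(X\cap B)$ increases with the activity for every measurable $B$. Its logarithmic-scale derivative at $z$ is $\int_B\rho h\,\mathrm d\lambda$, so (b) follows.

Assume (b). It says that $\operatorname{Cov}(N(X\cap B),N(X))\ge0$ for every $B$ and every profile $z1_W$. By Lemma 2.1 this extends to all profiles $w\le z$. Therefore

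$$h_{w,x}\ge0\quad\text{almost everywhere on }\{\rho_{w,x}>0\},\quad\text{whenever } w\le z. \tag{3.1}$$

Redefine $h$ to be zero where it is negative. This changes no integral against $\rho$. Fix an increasing $F:\Omega\to[0,1]$ and set $M=z\lambda(S)$.

*Small profiles.* If $K|w|\le1$ then $m(w,x)\le1$, and

$$G(w,x)=\mathbf E_{w,x}\big[(F(x\cup X)-F(x))\,(N(X)-m(w,x))\big]\ \ge\ 0. \tag{3.2}$$

Indeed the first factor vanishes when $X=\emptyset$, and otherwise both factors are nonnegative.

*Reducing the profile.* Let $0<\varepsilon\le1$ and $0<\tau\le\varepsilon/2$. Given $w\le z$ and $x$, choose the retention probability

$$p(\xi)\ =\ \frac{\tau}{h_{w,x}(\xi)+\varepsilon}. \tag{3.3}$$

Then $\tau/(2+KM)\le p\le\tau/\varepsilon$ and $ph=\tau-\varepsilon p$. By Eq. (2.7), the integral in Lemma 2.2(i) equals

$$\tau G(w,x)-\varepsilon\int p\rho\,\partial F\,\mathrm d\lambda .$$

Since $|\partial F|\le1$ and $\int p\rho\,\mathrm d\lambda\le K(|w|-|w'|)$, we obtain

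$$(1-\tau)\,G(w,x)\ \ge\ \mathbf E\,G(w',x\cup Y)-\varepsilon K(|w|-|w'|)-A\tau^2/\varepsilon^2. \tag{3.4}$$

Moreover $|w'|\le\beta|w|$, where $\beta=1-\tau/(2+KM)$.

*Iteration.* We claim that if $w\le z$ and $K|w|\le\beta^{-j}$, then for every allowed $x$

$$G(w,x)\ \ge\ -(1-\tau)^{-j}\big(\varepsilon K|w|+jA\tau^2/\varepsilon^2\big). \tag{3.5}$$

The case $j=0$ follows from Eq. (3.2). For $j\ge1$ we have $K|w'|\le\beta^{-(j-1)}$, and substituting the case $j-1$ into Eq. (3.4) proves the claim.

Let $T=(2+KM)\log(1+KM)$ and $j=\lceil T/\tau\rceil$. Then $\beta^{-j}\ge1+KM$, so Eq. (3.5) applies to every $w\le z$. Letting $\tau\to0$ gives $G(w,x)\ge-e^T\varepsilon KM$. Letting $\varepsilon\to0$ gives (c). □

By continuity, the finite values of $z\ge0$ satisfying (a) form a closed interval containing $0$. We call its supremum the *monotonicity threshold* $z_*=z_*(f)$. Above $z_*$, monotonicity fails for the simplest possible reason: for some window and boundary condition, the mean number of points in some set has negative derivative. Attractive models have $z_*=\infty$ by Eq. (1.1).

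**Remark 3.2 :** Induction by conditioning goes back to Feder and Mihail [5]. Their argument needs a coordinate which is nonnegatively correlated with $F$, and they obtain one when the total number of points is fixed. Kahn and Neiman [12] study this requirement in its own right. Revealing an independent thinning is the negative-fields localization of Chen and Eldan [4].

The step added here is the choice in Eq. (3.3), which turns the term of unknown sign into a multiple of the covariance we wish to bound. For binary variables $X_i$, with $N=\sum X_i$ and $a_i=\operatorname{Var}X_i/\operatorname{Cov}(X_i,N)>0$, it corresponds to the identity

$$\Big(\sum_ia_i-1\Big)\operatorname{Cov}(F,N)\ =\ \sum_ia_i\,\mathbf E\operatorname{Cov}(F,N\mid X_i).$$

### 3.2 Comparison of two models

Superscripts now indicate the model. A common activity is no restriction, since a ratio of activities can be absorbed into $f$.

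**Theorem 3.3 (The thinning criterion):** *Let $f$ and $g$ be locally stable models such that every pattern allowed for $f$ is allowed for $g$. Suppose $z\le z_*(g)$. The following are equivalent.*

*(a) $\mathbf P^f_{z1_W,x}\preceq\mathbf P^g_{z1_W,x}$ for all windows $W$ and all $x$ allowed for $f$.*

*(b) $\rho^f_{z1_W,x}\le\rho^g_{z1_W,x}$ almost everywhere, for all such $W$ and $x$.*

**Proof:** Clearly (a) implies (b). Assume (b), which extends to all profiles $w\le z$ by Lemma 2.1. Let $K$ serve for both models and let $M=z\lambda(S)$. Fix an increasing $F:\Omega\to[0,1]$ and put $D=\bar F^f-\bar F^g$. It suffices to prove, for each $\varepsilon\in(0,1]$, that

$$D(w,x)\ \le\ \varepsilon+2\varepsilon K|w| \tag{3.6}$$

for all $w\le z$ and all $x$ allowed for $f$.

If $m^g(w,x)\le\varepsilon$ then $\bar F^f\le F(x)+m^f\le F(x)+\varepsilon$, while $\bar F^g\ge F(x)$. So Eq. (3.6) holds in this case.

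Otherwise compute $\partial F$ under $g$, and let $U=\{\partial F\ge-\varepsilon\}$ and $R=\int_U\rho^g\,\mathrm d\lambda$. Theorem 3.1(c) gives

$$0\ \le\ \int\rho^g\,\partial F\,\mathrm d\lambda\ \le\ R-\varepsilon\,(m^g-R),$$

whence $R\ge\varepsilon^2/2$. Fix $\delta\in(0,1/2]$ with $A\delta\le\varepsilon^3/2$, and take $p=\delta1_U$. Then

$$K(|w|-|w'|)\ \ge\ \delta R\ \ge\ \delta\varepsilon^2/2. \tag{3.7}$$

Let $Y$ be a $p$-thinning of a sample from $\mathbf P^f_{w,x}$. Apply Eq. (2.6) to $f$, and Lemma 2.2(ii) to $g$ with second model $f$:

$$D(w,x)\ \le\ \mathbf E\,D(w',x\cup Y)+\delta\int_U(\rho^f-\rho^g)\,\partial F\,\mathrm d\lambda+A\delta^2 .$$

The middle term is at most $\delta\varepsilon R$, because $0\le\rho^g-\rho^f\le\rho^g$ and $\partial F\ge-\varepsilon$ on $U$. The last term is also at most $\delta\varepsilon R$. Thus

$$D(w,x)\ \le\ \mathbf E\,D(w',x\cup Y)+2\varepsilon K(|w|-|w'|).$$

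So Eq. (3.6) for $w'$ implies Eq. (3.6) for $w$. By Eq. (3.7) each reduction removes mass at least $\delta\varepsilon^2/(2K)$, and induction on $|w|$ in steps of this size completes the proof. □

For Poisson $g$ this recovers the Poisson domination of locally stable processes. It is tempting to think that the hypothesis $z\le z_*(g)$ could be omitted, but it cannot.

**Example 3.4 (Ordered intensities without a thinning):** Let $S$ consist of $n$ cells of unit measure, and take $z=1$. Let $f$ and $g$ be the densities with respect to $\sigma$ of the following mixtures.

- For $f$: with probability $3/4$, one uniform point in each cell; otherwise a Poisson process of intensity $3$.
- For $g$: with probability $1/4$, a Poisson process of intensity $3$ conditioned to meet every cell; otherwise a Poisson process of intensity $9$.

Both densities are positive and locally stable. The increasing event that all cells are occupied has probability at least $3/4$ under $f$, and $1/4+\frac34(1-e^{-9})^n$ under $g$. So Theorem 3.3(a) fails for large $n$.

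To verify (b), let cell $i$ contain $k_i$ points of $x$ and meet $W$ in measure $u_i$. Put $t_i=u_i$, $1$ or $0$ according as $k_i=0$, $k_i=1$ or $k_i\ge2$. Put

$$t_i'=\big(1-1_{\{k_i=0\}}e^{-3u_i}\big)\big/\big(1-e^{-3}\big),$$

so that $t'_i\ge t_i$ by concavity. The conditional distributions are again mixtures, whose first components have weights $\pi$ and $\pi'$ given by

$$\frac{\pi}{1-\pi}=3\prod_it_i3^{-k_i}e^{3(1-u_i)},\qquad
\frac{\pi'}{1-\pi'}=\frac13\prod_it'_i3^{-k_i}e^{6(1-u_i)}.$$

On the part of $W$ in a cell with $u_i>0$, the two intensities are $\pi c+3(1-\pi)$ and $\pi'c'+9(1-\pi')$, where $c=1_{\{k_i=0\}}/u_i$ and $c'\ge\max(c,3)$. If $c\le9$ they are ordered whatever the weights. If $c>9$ then $u_i<1/9$, and $e^{8/3}>9$ shows that $\pi'\ge\pi$. So they are ordered in this case too.

## 4 Repulsive pair interactions and the exact threshold for hard cores

Let $q:S\times S\to[0,1]$ be symmetric and measurable, and take

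$$f(x)=\prod_{\{\xi,\eta\}\subseteq x}\big(1-q(\xi,\eta)\big), \tag{4.1}$$

where the product is over pairs of distinct points. Here $K=1$. The model is *hard-core* if $q$ takes only the values $0$ and $1$. Write $q_\xi=q(\xi,\cdot)$ and $C=\sup_\xi|q_\xi|$.

A boundary condition just reduces the profile, since $\mathbf P_{w,x}=\mathbf P_{w\ell(x,\cdot),\emptyset}$. We therefore omit it from the notation, so that

$$h_w(\xi)=1+m\big(w(1-q_\xi)\big)-m(w).$$

Let $Z_k(w)=\frac1{k!}\int f(\{\xi_1,\dots,\xi_k\})\prod_iw(\xi_i)\,\mathrm d\lambda^k$. As $m=\sum kZ_k/\sum Z_k$,

$$m(w)\le1\quad\Longleftrightarrow\quad\sum_{k\ge2}(k-1)Z_k(w)\le1. \tag{4.2}$$

In particular, the property $m(w)\le1$ is inherited by all smaller profiles. Define

$$z_{\rm loc}\ =\ \sup\{z:\ m(zq_\xi)\le1\text{ for almost every }\xi\}.$$

**Theorem 4.1 (The threshold for pair interactions):** *For the model of Eq. (4.1), $z_*\ge z_{\rm loc}\ge1/C$. If the model is hard-core then $z_*=z_{\rm loc}$.*

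**Proof:** The inequality $z_{\rm loc}\ge1/C$ follows from $m(w)\le|w|$.

Fix $0<z<z_{\rm loc}$ and put $M=z\lambda(S)$. Let $\mathcal H(t)$ be the assertion that $h_w\ge0$ almost everywhere, for all $w\le z$ with $|w|\le t$. By Eq. (2.4), $\mathcal H(t)$ implies

$$m(u)\le m(v)\qquad\text{whenever } u\le v\le z\text{ and }|v|\le t. \tag{4.3}$$

(First take $u=ve^{a}$ with $a\le0$ bounded, then use Lemma 2.1.) Since $\mathcal H(0)$ is trivial, it is enough to deduce $\mathcal H(t+1/(1+M))$ from $\mathcal H(t)$.

Let $w\le z$ with $|w|\le t+1/(1+M)$, and let $\xi$ satisfy $m(zq_\xi)\le1$. Put $v=w(1-q_\xi)$. Draw $X$ from $\mathbf P_w$ and let $Y$ be its independent $q_\xi$-thinning. Applying Eq. (2.6) to each of the two parts gives

$$m(w)=\mathbf EN(Y)+\mathbf E\,m\big(v\,\ell(Y,\cdot)\big),\qquad
\mathbf EN(Y)=\mathbf E\,m\big(wq_\xi\,\ell(X\setminus Y,\cdot)\big).$$

The last profile is at most $zq_\xi$, so $\mathbf EN(Y)\le1$ by Eq. (4.2).

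If $|v|\le t$, then Eq. (4.3) gives $m(w)\le1+m(v)$. If $|v|>t$, then $\mathbf EN(Y)\le|w|-|v|<1/(1+M)$, and

$$m(w)\ \le\ \mathbf EN(Y)+m(v)+M\,\mathbf P[Y\ne\emptyset]\ \le\ 1+m(v).$$

In both cases $h_w(\xi)\ge0$. Hence $\mathcal H(M)$ holds, and Theorem 3.1 gives $z\le z_*$.

Now suppose the model is hard-core and $z>z_{\rm loc}$. The set of $\xi$ with $m(zq_\xi)>1$ has positive measure. Since $L^1(\lambda)$ is separable, this set contains a point $\xi_0$ such that

$$E_\varepsilon=\{\xi:\|q_\xi-q_{\xi_0}\|_1<\varepsilon\}$$

has positive measure for every $\varepsilon>0$. For $0<\varepsilon\le z$ take $w=zq_{\xi_0}+\varepsilon(1-q_{\xi_0})$. If $\xi\in E_\varepsilon$ then $|w(1-q_\xi)|\le\varepsilon(z+\lambda(S))$, so

$$h_w(\xi)\ \le\ 1+\varepsilon(z+\lambda(S))-m(w).$$

As $\varepsilon\to0$ the right side tends to $1-m(zq_{\xi_0})<0$. Since $\rho_w>0$ everywhere, Eq. (3.1) fails for small $\varepsilon$. Therefore $z>z_*$. □

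For hard spheres in $\mathbb R^d$, take Lebesgue measure and $q(\xi,\eta)=1_{\{|\xi-\eta|<r\}}$. Let $B$ be a ball of radius $r$. Let $p_k$ be the probability that $k$ independent uniform points of $B$ have all mutual distances at least $r$. Only finitely many $p_k$ are nonzero, and $p_2>0$. Hence the polynomial equation

$$\sum_{k\ge2}\frac{k-1}{k!}\,p_k\,\alpha^k\ =\ 1 \tag{4.4}$$

has a unique positive root $\alpha_d$.

**Corollary 4.2 (Hard spheres):** *The hard sphere process is stochastically increasing on $[0,z]$ in every bounded Borel window of $\mathbb R^d$ if and only if $z\operatorname{vol}(B)\le\alpha_d$. Moreover $\alpha_1=2\sqrt2$, and $\alpha_d\to1$ as $d\to\infty$. In particular the constant in $z_*\ge1/C$ is best possible over the class of Eq. (4.1).*

**Proof:** By Eq. (4.2), every bounded $S$ has $z_{\rm loc}\ge\alpha_d/\operatorname{vol}(B)$, with equality if $S$ contains a ball of radius $2r$. A boundary condition only replaces a window by a smaller one. So the first assertion follows from Theorem 4.1.

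For $d=1$ we have $p_2=1/4$ and $p_k=0$ for $k\ge3$. As $d\to\infty$, the distance between two uniform points of $B$ tends in probability to $r\sqrt2$, so each $p_k$ tends to $1$. By dominated convergence the left side of Eq. (4.4) tends to $1+(\alpha-1)e^\alpha$, and hence $\alpha_d\to1$. □

**Corollary 4.3 (Hard-core models on graphs):** *In a finite graph, let $i_k(v)$ count the independent $k$-sets among the neighbours of $v$. The hard-core distribution is stochastically increasing on $[0,z]$ on every induced subgraph if and only if*

$$\sum_{k\ge2}(k-1)\,i_k(v)\,z^k\ \le\ 1\qquad\text{for every vertex } v.$$

**Proof:** Let $V$ be the vertex set and take $S=V\times[0,1]$, with unit measure on each fibre. Let two points exclude each other when their vertices are equal or adjacent. Sufficiency follows from Theorem 4.1 and Eq. (4.2), on forgetting the second coordinates.

If the inequality fails at $v$, consider the subgraph on $v$ and its neighbours. There $h=1-m<0$ on the fibre of $v$, so the probability that $v$ is occupied has negative derivative at $z$. □

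For a triangle-free graph of maximum degree $\Delta\ge2$ the condition reads $\Delta z/(1+z)\le1$, so the threshold is exactly $1/(\Delta-1)$.

## 5 Perfect simulation by births

Theorem 3.1 shows that nested samples exist without constructing them. We now give a construction in a smaller range of activities. Pair interactions are not required. Suppose that, for some measurable $q\ge0$,

$$0\ \le\ \ell(x,\eta)-\ell(x\cup\xi,\eta)\ \le\ q(\xi,\eta) \tag{5.1}$$

whenever $x\cup\xi$ is allowed and $\eta\notin x\cup\xi$. Again put $C=\sup_\xi|q_\xi|$. The models of Eq. (4.1) satisfy this with the same $q$. We suppose that $\ell$, $q$ and $|q_\xi|$ can be evaluated, and that we can sample from the normalizations of $\lambda$ and $q_\xi\,\mathrm d\lambda$. Write $\mathbf P_z$ for $\mathbf P_{z1_S,\emptyset}$.

### 5.1 The algorithm

The main procedure treats activity as time, and passes once through a Poisson pattern of proposals. An accepted point is never removed.

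```
Births(z0):
    x ← ∅
    draw a Poisson process on [0,z0] × S of intensity K dz λ(dξ)
    for each of its points (z,ξ), in increasing order of z
        with probability ℓ(x,ξ)/K
            if Coin(z,x,ξ) then x ← x ∪ {ξ}, recording birth time z
    return x with its birth times
```

For hard spheres, omitting `Coin` gives random sequential addition, which does not produce the equilibrium distribution [22]. The following procedure supplies the exact correction. Each call uses fresh randomness and works on its own copy of the pattern.

```
Coin(z,x,ξ):
    y ← x
    evolve y for an Exponential(1) time as a birth-and-death process
        with birth rate z ℓ(y ∪ {ξ}, ·) and death rate 1 per point
    with probability 1 − z|q_ξ| return true
    draw η with density proportional to q(ξ,·)
    with probability 1 − (ℓ(y,η) − ℓ(y ∪ {ξ},η))/q(ξ,η) return true
    return not Coin(z,y,η)
```

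### 5.2 Correctness and cost

**Theorem 5.1 (Nested perfect samples):** *Suppose that Eqs. (2.1) and (5.1) hold and that $\alpha=z_0C<1$. Then `Births` terminates almost surely. For every $z\le z_0$, the set $X(z)$ of points with birth time at most $z$ has distribution $\mathbf P_z$. With $\kappa=z_0K\lambda(S)$, the mean number of evaluations of $\ell$ is at most*

$$\kappa\Big(1+\frac{\kappa+2}{1-\alpha}\Big).$$

**Proof:** Each call of `Coin` makes a further call with conditional probability at most $\alpha$. If auxiliary births are proposed at rate $zK\lambda(S)$, each call itself uses at most $\kappa+2$ evaluations on average. There are $\kappa$ proposals on average in the main procedure. This proves termination and the cost bound.

Fix $z\in(0,z_0]$ and let $m$ be the mean number of points under $\mathbf P_z$. Write $D_\xi F(x)=F(x\cup\xi)-F(x)$. On allowed patterns consider the birth-and-death generator

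$$LF(x)=z\int\ell(x,\eta)D_\eta F(x)\,\mathrm d\lambda(\eta)-\sum_{\zeta\in x}D_\zeta F(x\setminus\zeta).$$

The process is non-explosive because its total birth rate is bounded. By Eq. (2.3) it is reversible with respect to $\mathbf P_z$. Let $T_t$ be its semigroup.

*The Poisson equation.* Comparing two allowed patterns with their intersection, Eq. (5.1) gives

$$z\int|\ell(x,\eta)-\ell(x',\eta)|\,\mathrm d\lambda(\eta)\ \le\ \alpha\,N(x\triangle x').$$

Couple two copies of the process so that common points die together and births agree as often as possible. Each discrepancy dies at rate $1$, and new discrepancies arise at rate at most $\alpha N(x\triangle x')$. Therefore

$$|T_tN(x)-T_tN(x')|\ \le\ e^{-(1-\alpha)t}N(x\triangle x').$$

Averaging $x'$ over $\mathbf P_z$ shows that $u(x)=\int_0^\infty(T_tN(x)-m)\,\mathrm dt$ converges and has at most linear growth. The backward equation and Fubini's theorem give

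$$-Lu\ =\ N-m. \tag{5.2}$$

For allowed $x\cup\xi$ put $\theta(x,\xi)=D_\xi u(x)$. The coupling bound gives $|\theta|\le1/(1-\alpha)$.

*Identification of the coin.* Let $L^\xi$ be the generator of the process run in `Coin`, and set

$$c(x,\xi,\eta)=z\big(\ell(x,\eta)-\ell(x\cup\xi,\eta)\big).$$

Subtract Eq. (5.2) at $x$ from the same equation at $x\cup\xi$. Since $D_\xi D_\eta=D_\eta D_\xi$, the result is

$$\theta(x,\xi)-\big(L^\xi\theta(\cdot,\xi)\big)(x)\ =\ 1-\int c(x,\xi,\eta)\,\theta(x,\eta)\,\mathrm d\lambda(\eta).$$

The first term on the left comes from the death of $\xi$. Both $\theta$ and the right side are bounded, so Dynkin's formula yields

$$\theta(x,\xi)\ =\ \mathbf E\Big[1-\int c(Y,\xi,\eta)\,\theta(Y,\eta)\,\mathrm d\lambda(\eta)\Big], \tag{5.3}$$

where $Y$ is the state of the $L^\xi$-process, started at $x$, at an independent Exponential(1) time.

The probability that `Coin` returns `true` also satisfies Eq. (5.3). The right side of that equation is a contraction in the supremum norm, because $c\ge0$ and $\int c\,\mathrm d\lambda\le\alpha$. So this probability equals $\theta(x,\xi)$. In particular $0\le\theta\le1$, and we now write $\theta_z$ to show the dependence on $z$.

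*The forward equation.* For bounded measurable $F$, Eqs. (2.4), (5.2) and (2.3) give in turn

$$\frac{\mathrm d}{\mathrm dz}\mathbf E_zF=\frac1z\operatorname{Cov}_z(F,N)=-\frac1z\mathbf E_z[F\,Lu]
=\mathbf E_z\int\ell(X,\xi)\,\theta_z(X,\xi)\,D_\xi F(X)\,\mathrm d\lambda(\xi).$$

This is the forward equation of the pure birth process $X(z)$. Its total jump rate is at most $K\lambda(S)$, so the solution is unique, by Gronwall's inequality in total variation. Both $\mathbf P_z$ and the distribution of $X(z)$ start from the point mass at $\emptyset$, and hence they agree. □

**Remark 5.2 :** Propp and Wilson [20] obtain samples at all temperatures at once by using monotone dynamics, which repulsive models lack. The condition $z_0C<1$ is the usual subcriticality condition for backward constructions [6]. Solving Eq. (5.2) by coupling is familiar from Stein's method [1, 21], and related gradient estimates give spectral gaps [23]. The additional observation here is that repulsion confines the increments of $u$ to $[0,1]$, so that they can be used as acceptance probabilities.

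## 6 Discussion and application to the Strauss process

The Strauss process, which is the worked example of [14], has $q(\xi,\eta)=(1-\gamma)1_{\{|\xi-\eta|<r\}}$. Let $B$ again be a ball of radius $r$, and put $C_\gamma=(1-\gamma)\operatorname{vol}(B)$.

**Proposition 6.1 (The Strauss process):** *Let $0<\gamma<1$, and let $S\subset\mathbb R^d$ be a bounded Borel set of positive volume.*

*(a) We have $z_*\ge1/C_\gamma$. If $S$ contains a ball of radius $r$ then $z_*<\infty$.*

*(b) Let $z\le1/C_\gamma$ and $z'\le ze^{-zC_\gamma}$. Any model of the form (4.1) with interaction $q'\ge q$, taken at activity $z'$, is a thinning of the Strauss process at activity $z$. This includes hard spheres of any exclusion distance at least $r$.*

**Proof:** (a) The lower bound is in Theorem 4.1. For finiteness, centre the given ball at the origin. Consider two balls of radius $r/8$, centred at opposite points at distance $3r/4$ from the origin. All pairs within either ball interact, and no pairs from different balls interact.

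Give each of these balls a constant profile of total mass $u$, and let $\mu(u)$ be its mean number of points. Eq. (2.3) and Jensen's inequality give $\mu(u)\ge u\gamma^{\mu(u)}$. If $\mu(u)-\mu(\gamma u)\le1/2$ for all $u$, then $\mu(\gamma^{-j})\le1+j/2$. This would imply $1+j/2\ge\gamma^{1-j/2}$ for all $j$, which is false. So we can choose $u$ with $\mu(u)-\mu(\gamma u)>1/2$.

Add a constant profile $\varepsilon$ on the ball of radius $r/8$ about the origin, whose points interact with both outer balls. On this central ball $h$ is constant, and as $\varepsilon\to0$ it tends to

$$1-2\big(\mu(u)-\mu(\gamma u)\big)\ <\ 0.$$

Thus Eq. (3.1) fails for a bounded profile, and $z_*<\infty$.

(b) Let $\ell$ be the Strauss conditional intensity, and let $\xi\in W$. Under boundary condition $x$, the more repulsive process has intensity at most $z'\ell(x,\xi)$. The Strauss process is dominated by a Poisson process of intensity $z$, so its intensity is

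$$z\,\ell(x,\xi)\,\mathbf E\prod_{\eta\in X}\big(1-q(\xi,\eta)\big)\ \ge\ z\,\ell(x,\xi)\,e^{-zC_\gamma}.$$

Now apply Theorem 3.3, absorbing the factor $(z'/z)^N$ into the more repulsive model. □

Thus, however weak its repulsion, the Strauss process can be grown monotonically at low activity, while at high activity there is a window in which it cannot.

Three limitations should be kept in mind. First, $z_*$ is the threshold for monotonicity in *all* windows. A particular window, or a stationary process on $\mathbb R^d$, may stay monotone for longer, and we do not determine for how long. Secondly, for soft interactions Theorem 3.1 reduces the threshold to an optimization of mean counts, which we have bounded but not solved. Thirdly, Theorem 5.1 requires $zC<1$. For rods of unit length this means $z<1/2$, whereas nested samples exist up to $z=\sqrt2$. An efficient construction throughout $[0,z_*]$ remains to be found.

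## References

[1] A.D. Barbour and T.C. Brown. Stein's method and point process approximation. *Stoch. Proc. Appl.*, 43:9–31, 1992.

[2] J. Borcea, P. Brändén, and T.M. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 22:521–567, 2009.

[3] G.R. Brightwell, O. Häggström, and P. Winkler. Nonmonotonic behavior in hard-core and Widom–Rowlinson models. *J. Statist. Phys.*, 94:415–435, 1999.

[4] Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. In *Proc. 63rd IEEE Symposium on Foundations of Computer Science*, pages 110–122, 2022.

[5] T. Feder and M. Mihail. Balanced matroids. In *Proc. 24th ACM Symposium on Theory of Computing*, pages 26–38, 1992.

[6] P.A. Ferrari, R. Fernández, and N.L. Garcia. Perfect simulation for interacting point processes, loss networks and Ising models. *Stoch. Proc. Appl.*, 102:63–88, 2002.

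[7] H.-O. Georgii and T. Küneth. Stochastic comparison of point random fields. *J. Appl. Prob.*, 34:868–881, 1997.

[8] A. Göbel, M. Jenssen, M. Michelen, M. Pappik, W. Perkins, and L. Schiller. Uniqueness, analyticity and mixing for Gibbs point processes via spectral gaps. arXiv:2606.28009, 2026.

[9] A. Goldman. The Palm measure and the Voronoi tessellation for the Ginibre process. *Ann. Appl. Prob.*, 20:90–128, 2010.

[10] C. Hofer-Temmel. Disagreement percolation for the hard-sphere model. arXiv:1507.02521, 2015.

[11] R. Holley. Remarks on the FKG inequalities. *Comm. Math. Phys.*, 36:227–231, 1974.

[12] J. Kahn and M. Neiman. Negative correlation and log-concavity. *Random Structures and Algorithms*, 37:367–388, 2010.

[13] T. Kamae, U. Krengel, and G.L. O'Brien. Stochastic inequalities on partially ordered spaces. *Ann. Prob.*, 5:899–912, 1977.

[14] W.S. Kendall and J. Møller. Perfect Metropolis-Hastings simulation of locally stable point processes. Preprint, 2000. Published as: Perfect simulation using dominating processes on ordered spaces, with application to locally stable point processes. *Adv. Appl. Prob.*, 32:844–865, 2000.

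[15] A. Kuchukova, S.S. Vempala, and D.J. Zhang. Sampling sphere packings with continuum Glauber dynamics. arXiv:2601.18748, 2026.

[16] R. Lyons. Determinantal probability measures. *Publ. Math. IHÉS*, 98:167–212, 2003.

[17] M. Michelen and W. Perkins. Analyticity for classical gasses via recursion. *Comm. Math. Phys.*, 399:367–388, 2023.

[18] X.X. Nguyen and H. Zessin. Integral and differential characterizations of the Gibbs process. *Math. Nachr.*, 88:105–115, 1979.

[19] C.J. Preston. Spatial birth-and-death processes. *Bull. Inst. Internat. Statist.*, 46:371–391, 1977.

[20] J.G. Propp and D.B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms*, 9:223–252, 1996.

[21] D. Schuhmacher and K. Stucki. Gibbs point process approximation: total variation bounds using Stein's method. *Ann. Prob.*, 42:1911–1951, 2014.

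[22] B. Widom. Random sequential addition of hard spheres to a volume. *J. Chem. Phys.*, 44:3888–3894, 1966.

[23] L. Wu. Estimate of spectral gap for continuous gas. *Ann. Inst. H. Poincaré Probab. Statist.*, 40:387–409, 2004.
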